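# A Short Proof of the Harmonic Kernel Decomposition via the Reproducing Property

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the harmonic kernel decomposition of Sun, Shi, Wilson and Grosse, which splits a kernel with a cyclic symmetry into orthogonal kernels. The proof pairs a Fourier component of the kernel with a function of a single frequency. The result is the value of the function if the frequencies agree, and zero otherwise. Positivity of the components, orthogonality of their reproducing kernel Hilbert spaces, and the norm identity all follow from this calculation. The argument keeps the full generality of the theorem. It needs no passage to the limit, no theorem on sums of kernels, and no action of the symmetry on the Hilbert space.

## 1. Introduction

Gaussian processes (GPs) are expensive to fit to large datasets, and structure in the kernel is a common way to reduce the cost. Sun et al. (2021) obtain such structure from symmetry. Their *harmonic kernel decomposition* (HKD) takes a kernel $k$ that is invariant under a transformation of order $T$ and writes it as a sum of $T$ kernels $k_t$ whose reproducing kernel Hilbert spaces (RKHSs) are mutually orthogonal. This result is the basis of their variational GP model.

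There are two established routes to it. The original proof evaluates two double Fourier sums, extends their consequences from finite combinations of kernel sections by two limiting arguments, and invokes a theorem on sums of kernels for the norms. A shorter route, standard in representation theory, first makes the symmetry act unitarily on the RKHS. It then diagonalizes this action and computes the kernel of each eigenspace.

In this paper, we check directly that $k_t$ is the reproducing kernel of the functions that pick up a given phase under the symmetry. The check takes one shift of a summation index and one geometric sum, and the same geometric sum gives orthogonality. Our only tools are the existence and uniqueness of the RKHS, which the statement itself requires, and orthogonal projection.

We recover the whole decomposition, which Sun et al. state as Theorem 3.5, Lemma 3.6, Proposition 3.7 and Theorem 3.8, together with its real-valued and multi-way forms. Their subsequent results on variational inference are outside our scope.

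## 2. Background

### 2.1 Discrete Fourier Transform

Fix $T\ge1$ and let $\omega=e^{2\pi i/T}$. The indices $r,s,t$ range over $0,\dots,T-1$. All we need from Fourier analysis is the geometric sum

$$
\frac1T\sum_{s}\omega^{ns}=\begin{cases}1,& T\mid n,\\ 0,&\text{otherwise,}\end{cases}\qquad n\in\mathbb Z. \tag{1}
$$

### 2.2 Reproducing Kernel Hilbert Spaces

Let $\mathcal X$ be any set. A *kernel* is a function $k:\mathcal X\times\mathcal X\to\mathbb C$ for which every finite matrix $[k(x_i,x_j)]$ is Hermitian and positive semidefinite. The Moore–Aronszajn theorem (Aronszajn, 1950) says that there is exactly one Hilbert space $\mathcal H_k$ of functions on $\mathcal X$ such that

$$
k(\cdot,x)\in\mathcal H_k,\qquad \langle f,k(\cdot,x)\rangle=f(x)\qquad(x\in\mathcal X,\ f\in\mathcal H_k). \tag{2}
$$

In particular, point evaluations are continuous. Throughout, $\langle\cdot,\cdot\rangle$ is the inner product of $\mathcal H_k$, and it is conjugate-linear in its second argument.

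Sun et al. state their Theorem 3.8 with the sections $k(x,\cdot)=\overline{k(\cdot,x)}$. Conjugating all functions and inner products converts one convention into the other.

## 3. Harmonic Kernel Decomposition

This section defines the Fourier components of a kernel, pairs each with a space of functions, and states the decomposition. Complete proofs are in Appendix A.

### 3.1 Kernel Fourier Series

A map $G:\mathcal X\to\mathcal X$ is *$T$-cyclic* if it has order $T$ under composition. We fix such a map, and use only that $G^T$ is the identity. A kernel $k$ is *$G$-invariant* if $k(Gx,Gy)=k(x,y)$ for all $x,y$.

**Definition 3.1 (Kernel Fourier Series; Sun et al., 2021).** The Fourier components of a kernel $k$ are

$$
k_t(x,y)=\frac1T\sum_s\omega^{-ts}\,k(x,G^sy). \tag{3}
$$

**Definition 3.2 (Frequency Subspaces).** The functions of frequency $t$ form the subspace

$$
E_t=\{f\in\mathcal H_k:\ f(Gx)=\omega^{-t}f(x)\ \text{ for all }x\in\mathcal X\}.
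$$

Since point evaluations are continuous, $E_t$ is closed. It is therefore a Hilbert space with the inner product of $\mathcal H_k$. The defining condition is pointwise, so we do not need to know whether $f\mapsto f\circ G$ preserves $\mathcal H_k$.

### 3.2 Harmonic Kernel Decomposition

The proof rests on the following lemma.

**Lemma 3.3 (Reproduction).** *Let $k$ be a $G$-invariant kernel. For all $x,y\in\mathcal X$ and all $r,t$:*

*(i) $k_t(\cdot,y)\in E_t$;*

*(ii) $\langle g,k_t(\cdot,x)\rangle=\delta_{rt}\,g(x)$ for every $g\in E_r$.*

With $r=t$, these are the two conditions in (2) for the function $k_t$ and the space $E_t$. This gives the first half of the decomposition.

**Theorem 3.4 (Harmonic Kernel Decomposition).** *Let $k$ be a $G$-invariant kernel. Then*

$$
k=\sum_t k_t,
$$

*and each $k_t$ is Hermitian and positive semidefinite. Its RKHS is $\mathcal H_{k_t}=E_t$, with the inner product inherited from $\mathcal H_k$.*

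With $r\ne t$, the lemma shows that $E_r$ projects to zero in $E_t$. This gives the second half.

**Theorem 3.5 (Orthogonal Sum Decomposition).** *Let $k$ be a $G$-invariant kernel. The spaces $\mathcal H_{k_t}$ are pairwise orthogonal in $\mathcal H_k$, any two of them intersect in $\{0\}$, and*

$$
\mathcal H_k=\bigoplus_t\mathcal H_{k_t}.
$$

*Each $f\in\mathcal H_k$ is uniquely a sum $\sum_tf_t$ with $f_t\in\mathcal H_{k_t}$, and*

$$
f_t(x)=\langle f,k_t(\cdot,x)\rangle,\qquad \|f\|_{\mathcal H_k}^2=\sum_t\|f_t\|_{\mathcal H_{k_t}}^2 .
$$

It follows that $f\circ G=\sum_t\omega^{-t}f_t$ belongs to $\mathcal H_k$ and has the same norm as $f$. Thus the unitary action, which the representation-theoretic proof must establish first, is here a corollary.

Invariance is used only for Lemma 3.3(i), and only one frequency at a time. The same argument therefore shows exactly what hypothesis is needed.

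**Proposition 3.6 (Hermitian Components).** *Let $k$ be any kernel. If a component $k_t$ is Hermitian, then it is a kernel, with RKHS $E_t$. All components are Hermitian if and only if $k$ is $G$-invariant.*

### 3.3 Examples

**Negation.** Let $k(x,y)=e^{-(x-y)^2/2}$ on $\mathbb R$ and $Gx=-x$. Then

$$
k_0(x,y)=e^{-(x^2+y^2)/2}\cosh(xy),\qquad k_1(x,y)=e^{-(x^2+y^2)/2}\sinh(xy).
$$

Here Lemma 3.3(ii) says that $\frac12(g(x)\pm g(-x))$ equals $g(x)$ or $0$, according to the parity of $g$. The two RKHSs consist of the even and the odd functions in $\mathcal H_k$.

**A component without a group action.** Let $\mathcal X=\mathbb C$, $T=3$ and $Gz=\omega z$. Put $h(z)=z+z^2$ and $k(z,w)=1+h(z)\overline{h(w)}$. The space $\mathcal H_k=\operatorname{span}\{1,h\}$ does not contain $h\circ G$, so composition with $G$ is not an operator on it. Nevertheless $k_0=1$ is Hermitian, and our argument identifies it as the kernel of $E_0$, the constants.

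### 3.4 Real-Valued Kernels

Suppose $k$ is real and $G$-invariant. By (3), $k_0$ is real and $k_{T-t}=\overline{k_t}$ for $0<t<T$. Hence $k$ is the sum of $\lfloor T/2\rfloor+1$ real kernels: $k_0$, the sums $k_t+k_{T-t}$ for $0<t<T/2$, and $k_{T/2}$ when $T$ is even. By Lemma 3.3, $k_t+k_{T-t}$ is the reproducing kernel of $E_t\oplus E_{T-t}$. These real kernels therefore have orthogonal RKHSs too.

### 3.5 Multi-Way Transformations

Let $G_1,\dots,G_J$ be commuting maps of orders $T_1,\dots,T_J$, each leaving $k$ invariant. Read $r,s,t$ as multi-indices, and interpret the notation as

$$
T=\prod_jT_j,\qquad G^s=G_1^{s_1}\cdots G_J^{s_J},\qquad \omega^{ts}=\prod_je^{2\pi i t_js_j/T_j}.
$$

Let $E_t$ consist of the $f\in\mathcal H_k$ with $f\circ G_j=e^{-2\pi it_j/T_j}f$ for every $j$.

**Proposition 3.7 (Multi-Way Decomposition).** *With this notation, Lemma 3.3 and Theorems 3.4 and 3.5 hold as stated.*

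## 4. Related Works

The theory of reproducing kernels goes back to Aronszajn (1950). Identifying an RKHS by checking (2) is the usual method of that theory. It is also classical that the kernel of a closed subspace represents the orthogonal projection onto it, a fact we rederive in one line in (4). Averaging against a character is the standard way to extract a frequency (Serre, 1977, §2.6), and building a reproducing kernel by summing over a group is familiar from Poincaré series. None of these ideas is ours. Our contribution is an arrangement of them that removes the intermediate steps of the earlier proofs.

The HKD is due to Sun et al. (2021). They obtain positivity from one double-sum identity, and orthogonality of kernel sections from another. They then use Cauchy sequences twice, to extend orthogonality and the expansion of $f$ to the completed spaces. Their norm identity comes from the theorem on sums of kernels (Berlinet & Thomas-Agnan, 2004, Theorem 5). Their proof of positivity alone is already short, and the saving there is that we need no separate argument for it. The larger saving is in the RKHS decomposition. Lemma 3.3(ii) holds for *every* $g\in E_r$ from the outset, and the norms are inherited, so both limits and the sum theorem disappear.

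The simplest alternative we know is the operator proof, which has four steps:

1. Show that $Uf=f\circ G$ maps $\mathcal H_k$ unitarily onto itself, by extension from a dense subspace or by a pull-back theorem for RKHSs.
2. Show that the averages $P_t=\frac1T\sum_s\omega^{ts}U^s$ are mutually orthogonal projections summing to the identity.
3. Compute $P_tk(\cdot,y)=k_t(\cdot,y)$ using invariance.
4. Identify $k_t$ as the kernel of the range of $P_t$.

Our proof has counterparts of steps 3 and 4. It omits step 1, and replaces the operator algebra of step 2 by the scalar sum (1). Our projections are orthogonal by definition, so there is no need to prove that an averaging operator is well defined, idempotent or self-adjoint.

The closest works in machine learning use the operator viewpoint for the invariant component, $t=0$. Elesedy (2021, Lemma 3) splits an RKHS into the functions invariant under a compact group and their orthogonal complement, after proving that averaging is well defined, self-adjoint and bounded. The main hypothesis there is symmetry of the averaged kernel, which anticipates the case $t=0$ of Proposition 3.6. Brown et al. (2024, Proposition 1) describe the invariant functions for a finite group as the range of a self-adjoint projection. Stepaniants (2021, Appendix G.2) treats reflections. The first two works allow nonabelian groups, which we do not consider.

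On the probabilistic side, Peccati & Pycke (2005, Theorem 4) use characters of a compact group to split a process with invariant law into uncorrelated components. Their result is an earlier counterpart of the HKD, proved through Peter–Weyl theory.

## 5. Conclusion

We proved the harmonic kernel decomposition by showing that each Fourier component of an invariant kernel reproduces the functions of its own frequency and annihilates those of the others. This yields the kernel decomposition and the RKHS decomposition together. It also describes each component space explicitly, and shows that invariance is necessary as well as sufficient.

## A. Proofs

### A.1 The Decomposition

**Proof of Lemma 3.3.** (i) By (3), $k_t(\cdot,y)$ is a finite combination of sections of $k$, so it lies in $\mathcal H_k$. Invariance, followed by a shift of $s$ modulo $T$, gives

$$
k_t(Gx,y)=\frac1T\sum_s\omega^{-ts}\,k(x,G^{s-1}y)=\omega^{-t}\,k_t(x,y).
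$$

(ii) For $g\in E_r$ we have $g(G^sx)=\omega^{-rs}g(x)$. By (3), (2) and (1),

$$
\langle g,k_t(\cdot,x)\rangle=\frac1T\sum_s\omega^{ts}\,g(G^sx)=\frac1T\sum_s\omega^{(t-r)s}\,g(x)=\delta_{rt}\,g(x).\qquad\square
$$

**Proof of Theorem 3.4.** Sum (3) over $t$. By (1), only $s=0$ survives, so $\sum_tk_t=k$.

By Lemma 3.3(i), we may take $r=t$ and $g=k_t(\cdot,y)$ in Lemma 3.3(ii):

$$
k_t(x,y)=\langle k_t(\cdot,y),k_t(\cdot,x)\rangle .
$$

Every matrix $[k_t(x_i,x_j)]$ is thus a Gram matrix, so it is Hermitian and positive semidefinite. By the lemma, the Hilbert space $E_t$ satisfies (2) for $k_t$. Uniqueness of the RKHS gives $\mathcal H_{k_t}=E_t$, with the same inner product. $\square$

**Proof of Theorem 3.5.** For $f\in\mathcal H_k$, let $f_t$ be its orthogonal projection onto the closed subspace $E_t=\mathcal H_{k_t}$. Since $f-f_t$ is orthogonal to $k_t(\cdot,x)\in E_t$,

$$
f_t(x)=\langle f_t,k_t(\cdot,x)\rangle=\langle f,k_t(\cdot,x)\rangle. \tag{4}
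$$

If $f\in E_r$ with $r\ne t$, the right side vanishes by Lemma 3.3(ii). Hence $f_t=0$, which means $E_r\perp E_t$.

For any $f\in\mathcal H_k$, summing (4) over $t$ gives

$$
\sum_tf_t(x)=\langle f,k(\cdot,x)\rangle=f(x).
$$

So $\mathcal H_k$ is the orthogonal sum of the $E_t$. Orthogonality makes the pairwise intersections trivial and the expansion unique. Each $\mathcal H_{k_t}$ carries the norm of $\mathcal H_k$, so the norm identity is Pythagoras' theorem. $\square$

### A.2 The Extensions

**Proof of Proposition 3.6.** For any kernel, shifting $s$ in (3) gives $k_t(y,Gx)=\omega^tk_t(y,x)$. If $k_t$ is Hermitian, conjugation gives $k_t(Gx,y)=\omega^{-t}k_t(x,y)$. Thus Lemma 3.3(i) holds for this $t$. The proof of Lemma 3.3(ii) did not use invariance, so the proof of Theorem 3.4 shows that $k_t$ is a kernel with RKHS $E_t$.

The two shift identities also give $k_t(Gx,Gy)=k_t(x,y)$. If every $k_t$ is Hermitian, then $k=\sum_tk_t$ is therefore $G$-invariant. The converse is part of Theorem 3.4. $\square$

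**Proof of Proposition 3.7.** Each $E_t$ is closed as before. The multi-index sum $\frac1T\sum_s\omega^{(t-r)s}$ is a product of $J$ sums of the form (1), so it equals $\delta_{rt}$.

Commutativity and invariance give $k(G_jx,G^sy)=k(x,G^{s-e_j}y)$, where $e_j$ is the $j$-th unit vector. Shifting $s_j$ modulo $T_j$, for each $j$, proves Lemma 3.3(i). For $g\in E_r$ we still have $g(G^sx)=\omega^{-rs}g(x)$, so the proof of Lemma 3.3(ii) is unchanged. The proofs of Theorems 3.4 and 3.5 then apply word for word. $\square$
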